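\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\two}[2]{\left(\begin{array}{l}#1\\[2pt] #2\end{array}\right)}
\newcommand{\ppart}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\begin{center}
\textbf{\LARGE Sequences of Inequalities of Every Order\\[3pt] Among Divergence Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja proved a chain of inequalities among the differences of eight symmetric divergence measures. We place seven of them in an infinite scale, part of which is continuous. The eighth, the \textit{arithmetic-geometric mean divergence}, lies in a second scale. Within each scale the normalized differences of \textit{every order} are convex and increase with each of their indices, and the constants are best possible. For any two first order differences of a scale we give a necessary and sufficient condition for the normalized inequality. Taneja's chain follows as a special case. The reason behind these results is the total positivity of the power series coefficients of the measures. Finally, we replace \textit{Hellinger discrimination} by an arbitrary measure with positive coefficients and generate a sequence from it. The full, nondegenerate hierarchy of inequalities survives exactly when the ratio of its coefficients to those of the \textit{Jensen-Shannon divergence} is given by a positive, non-rational, operator monotone function.
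\end{abstract}

\noindent\textbf{Key words:} \textit{Divergence measures; Information inequalities; Total positivity; Operator monotone functions.}

\noindent\textbf{AMS Classification:} 94A17; 26D15.

\section{Introduction}

Throughout, $n\ge2$ and $P,Q$ belong to
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^np_i=1\Big\}.
\]
We usually omit the argument $(P\|Q)$, and we put $z_i=(p_i-q_i)^2/(p_i+q_i)^2$. The measures to be studied fall into two groups.

\medskip
\noindent\textbf{$\bullet$ Individual Measures}
\begin{gather*}
\Delta=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
h=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad
\Psi=\sum_i\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i},\\
K_0=\sum_i\frac{(p_i-q_i)^2}{\sqrt{p_iq_i}},\qquad
F=\frac12\sum_i\frac{(p_i^2-q_i^2)^2}{(p_iq_i)^{3/2}},\qquad
J=\sum_i(p_i-q_i)\ln\frac{p_i}{q_i},\\
I=\frac12\sum_i\Big(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big),\qquad
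T=\sum_i\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
\end{gather*}

\noindent\textbf{$\bullet$ Parametric Measures}
\begin{align*}
\Delta_k&=\sum_i(p_i+q_i)z_i^{k+1},&&k=0,1,2,\dots,\\
L_t&=\sum_i\frac{(p_i-q_i)^2(p_i+q_i)^t}{2^t(p_iq_i)^{(t+1)/2}},&&t\ge-1,\\
W_s&=\frac1{s(s-1)}\Big[\sum_i\frac{p_i^{1-s}+q_i^{1-s}}2\Big(\frac{p_i+q_i}2\Big)^s-1\Big],&&s\ge-1,\\
E_a&=\sum_i\frac{p_i+q_i}2\int_0^{\sqrt{z_i}}\frac{\sqrt{z_i}-v}{(1-v^2)^a}\,dv,&&a\ge0.
\end{align*}

The measures $K_0$ and $F$ come from Jain and Srivastava \cite{jas} and Kumar and Johnson \cite{kuj}. The other six individual measures are classical, and $I+T=\frac14J$. The $\Delta_k$ are Tops{\o}e's \cite{top}, with the index shifted by one. The families $L_t$ and $W_s$ are Taneja's \cite{seven,gen}; by continuity $W_0=I$ and $W_1=T$. The weight in $E_a$ is that of the symmetric Beta family of scoring rules \cite{bss}.

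\subsection{Known Inequalities}

The individual measures satisfy
\begin{equation}\label{basic}
\tfrac14\Delta\le I\le h\le\tfrac18J\le T\le\tfrac18K_0\le\tfrac1{16}\Psi\le\tfrac1{16}F.
\end{equation}
Write $D_{T\Delta}=T-\frac14\Delta$, and similarly for the other differences in (\ref{basic}). The main theorem of Taneja \cite[Theorem 3.1]{tan} is the chain
\begin{align}
&\two{\frac13D_{T\Delta}}{2D_{hI}}\le\two{\frac13D_{K_0\Delta}}{2D_{Jh}}\le\tfrac12D_{K_0I}\le\tfrac23D_{K_0h}\le\two{D_{K_0J}}{\frac16D_{\Psi\Delta}}\le\tfrac15D_{\Psi I}\le\tfrac14D_{\Psi J}\notag\\
&\quad\le\two{\frac13D_{\Psi T}}{\frac13D_{\Psi K_0}\le\frac19D_{F\Delta}}\le\tfrac18D_{FI}\le\tfrac2{15}D_{Fh}\le\tfrac17D_{FJ}\le\two{\frac16D_{FT}}{\frac16D_{FK_0}}\le\tfrac13D_{F\Psi},\label{chain}
\end{align}
where the constant of $D_{F\Delta}$ is read as in parts (x) and (xii) of its proof. The same paper treats some second differences. Later Taneja added three mean divergences to the chain \cite{nested}, and repeated the passage to differences through several stages for a finite list of non-logarithmic measures \cite{seven}. In these papers each inequality needs its own computation.

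For one-parameter families, monotonicity in the parameter is studied in \cite{gen} and log-convexity in \cite{saa}. The general methods of Harremo\"es and Vajda \cite{hv}, Guntuboyina, Saha and Schiebinger \cite{gss}, and Sason and Verd\'u \cite{sv} reduce a given comparison of finitely many divergences to a finite-dimensional extremal problem. That problem still has to be solved in each case.

\subsection{A Scale of Divergence Measures}

For a real sequence $m$ such that $\Phi_m(z)=\sum_{k\ge0}m(k)z^k$ converges for $|z|<1$, put
\begin{equation}\label{Cm}
C[m]=\frac14\sum_{k\ge0}m(k)\Delta_k=\frac14\sum_i(p_i+q_i)\,z_i\,\Phi_m(z_i).
\end{equation}
Let $(a)_k=a(a+1)\cdots(a+k-1)$. The binomial and logarithmic series give the following coefficients; the expansion of $I$ is due to Tops{\o}e \cite{top}.
\begin{gather*}
m_I(k)=\frac1{(k+1)(2k+1)},\quad m_h(k)=\frac{(1/2)_k}{(2)_k},\quad m_{J/8}(k)=\frac1{2k+1},\quad m_T(k)=\frac1{k+1},\\
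m_{L_t/8}(k)=\frac{(\frac{t+1}2)_k}{k!},\quad m_{W_s}(k)=\frac{2(s+1)_{2k}}{(2k+2)!},\quad m_{E_a}(k)=b_a(k):=\frac{(a)_k}{k!\,(k+1)(2k+1)}.
\end{gather*}
The sequence of $\frac14\Delta$ is $(1,0,0,\dots)$.

The \textit{first scale} consists of the measures $X_a=C[m_a]$, $a\in[0,\frac32]\cup\{2,\frac52,3,\dots\}$, where
\[
X_a=E_a\quad(a\le2),\qquad X_a=\tfrac18L_{2a-5}\quad(a\ge\tfrac52).
\]
It contains seven of the eight terms of (\ref{basic}):
\[
\begin{array}{c|ccccccccc}
a&0&1&3/2&2&5/2&3&7/2&4&\cdots\\ \hline
X_a&\Delta/4&I&h&J/8&K_0/8&\Psi/16&F/16&L_3/8&\cdots
\end{array}
\]
The \textit{second scale} has the indices $0,1,\frac32,2,3,\frac72,4,\dots$ and the same members, except that $T$ stands at the index $2$. In both scales
\begin{equation}\label{growth}
m_a(k)\sim c_a\,k^{a-3}\quad(k\to\infty),\qquad\text{with }c_a>0\text{ for }a>0.
\end{equation}

Our purpose is to replace the finite list (\ref{chain}) by one theorem on differences of every order. Theorem \ref{main} does this within each scale and within each of the families $E_a$, $L_t$, $W_s$. At first order it also decides exactly which normalized inequalities are true. Theorem \ref{char} identifies the property of $h$ that makes such a hierarchy possible. We do not treat the inequalities of \cite{nested} that mix the mean divergences with $h$, $J$, $K_0$ or $F$.

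Two known results will be needed.

\begin{lemma}\label{fek}
If every minor of a finite real matrix that is formed from consecutive columns is positive, then all its minors are positive.
\end{lemma}

Put $\omega_t(x)=x(1+t)/(x+t)$ for $0<t<\infty$, $\omega_0(x)=1$ and $\omega_\infty(x)=x$.

\begin{lemma}\label{cbf}
For $f:(0,\infty)\to(0,\infty)$ the following are equivalent:

(i) $f$ is operator monotone;

(ii) $f(x)=\int_{[0,\infty]}\omega_t(x)\,d\nu(t)$ for a finite positive measure $\nu$;

(iii) $f$ extends analytically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}f(x)\ge0$ for $\operatorname{Im}x>0$.

\noindent If $f$ has these properties, so does $x/f(x)$. Moreover, $f$ is rational if and only if $\nu$ has finite support.
\end{lemma}

Lemma \ref{fek} is Fekete's criterion \cite[Chapter 2]{kar}. Lemma \ref{cbf} belongs to Loewner's theory; see \cite[Chapters 6, 7, 12]{ssv}. We denote by $\cB$ the class of \textit{non-rational} functions with these properties, extended to $0$ by continuity. It is convex and contains $\sqrt x$. If $f\in\cB$ and $c\ge0$, then $x/f(x)$ and $f(x+c)$ belong to $\cB$.

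\section{Convexity of Differences of Every Order}

Consider measures $C[m_s]$ with $m_s(0)=1$, indexed by a set of real numbers. We call the family \textit{totally positive} if
\begin{equation}\label{tp}
\det\big[m_{s_j}(k_i)\big]_{i,j=0}^r>0\qquad\text{for all }r\ge0,\quad s_0<\dots<s_r,\quad 0\le k_0<\dots<k_r.
\end{equation}
We call it \textit{regular} if (\ref{tp}) holds whenever $k_0=0$. Placing $\frac14\Delta$ in front of a totally positive family gives a regular family, as one sees by expanding along the first column.

The next lemma is a form of Loewner's determinant inequalities. The use of divided differences of $v^2f$ is standard in that theory; see \cite{hei}, and \cite{dy} for the related total positivity of Loewner kernels.

\begin{lemma}\label{loew}
Let $f\in\cB$, $\varphi_{2l}(x)=x^l$ and $\varphi_{2l+1}(x)=x^lf(x)$. Then $\det[\varphi_j(x_i)]_{i,j=0}^r>0$ for $0\le x_0<\dots<x_r$.
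\end{lemma}

\begin{proof}
Suppose that the determinant is zero. Then $u+vf$ vanishes at all $x_i$ for some polynomials $u,v$, not both zero, with $\deg u\le\lfloor r/2\rfloor$ and $\deg v\le\lfloor(r-1)/2\rfloor$. Here $v\ne0$, since a nonzero $u$ cannot have $r+1$ zeros. As $\deg(uv)\le r-1$, the divided difference $[x_0,\dots,x_r](v^2f)$ is zero.

For $0<t<\infty$, the function $v^2\omega_t$ differs from $-t(1+t)v(-t)^2/(x+t)$ by a polynomial of degree at most $r-1$. Hence
\[
(-1)^{r+1}[x_0,\dots,x_r](v^2\omega_t)=\frac{t(1+t)\,v(-t)^2}{\prod_i(x_i+t)}.
\]
For $t=0$ the left side is zero. For $t=\infty$ it is zero if $r$ is even and nonnegative if $r$ is odd. Since $\nu$ has infinite support, its integral with respect to $\nu$ is positive. This is a contradiction.

So the determinant does not vanish on the segment in $\cB$ from $f$ to $\sqrt x$. At $\sqrt x$ it is the Vandermonde determinant of the $\sqrt{x_i}$, which is positive.
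\end{proof}

\begin{lemma}\label{ladder}
Let $R_1,R_2,\ldots\in\cB$ satisfy $R_j(0)=1$, and let every product $R_jR_{j+1}$ be a polynomial of degree one. Let $w_1$ be a positive sequence as in (\ref{Cm}) with $w_1(0)=1$, and put $w_{j+1}(k)=R_j(k)w_j(k)$. Then the family $C[w_j]$ is totally positive.
\end{lemma}

\begin{proof}
The series converge because $R_j(k)=O(k)$. We have $w_{j+2}(k)=(1+\lambda_jk)w_j(k)$ with $\lambda_j>0$. Therefore $w_{j+l}/w_j$ is a polynomial of degree $\lfloor l/2\rfloor$ with positive leading coefficient, multiplied by $R_j$ when $l$ is odd. Take a minor with columns $w_j,\dots,w_{j+r}$ and divide the row $k$ by $w_j(k)$. Triangular column operations turn it into a positive multiple of the determinant of Lemma \ref{loew} with $f=R_j$. Lemma \ref{fek} completes the proof.
\end{proof}

\begin{theorem}\label{reg}
The first scale, the second scale, and each of the families $(E_a)_{a\ge0}$, $(\frac18L_t)_{t\ge-1}$, $(W_s)_{s\ge-1}$ are regular.
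\end{theorem}

\begin{proof}
Each family begins with $\frac14\Delta$. It is enough to show that the remaining members form a totally positive family.

\ppart{(i) For $E_a$, $L_t$ and $W_s$:} After an increasing change of parameter, the coefficients are $\mu(k)\Gamma(a+ck)/\Gamma(a)$ with $a>0$, $\mu(k)>0$ and $c\in\{1,2\}$. Euler's integral and the composition formula for determinants give
\[
\det[\Gamma(a_j+ck_i)]=\int_{0<x_0<\dots<x_r}\det[x_l^{ck_i}]\,\det[x_l^{a_j-1}]\,e^{-x_0-\dots-x_r}\,dx>0,
\]
since generalized Vandermonde determinants are positive.

\ppart{(ii) For the second scale:} For $\alpha>0$ let
\[
\rho_\alpha(x)=\frac{\Gamma(x+\alpha+\frac12)\,\Gamma(\alpha)}{\Gamma(x+\alpha)\,\Gamma(\alpha+\frac12)}=\prod_{l\ge0}\frac{1+x/(\alpha+l)}{1+x/(\alpha+l+\frac12)}.
\]
If $\operatorname{Im}x>0$, the argument of the product is the sum of the angles subtended at $x$ by the disjoint intervals $[-\alpha-l-\frac12,-\alpha-l]$. It therefore lies in $(0,\pi)$. As $\rho_\alpha$ has infinitely many poles, $\rho_\alpha\in\cB$. Also
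\[
\rho_\alpha(k)=\frac{(\alpha+\frac12)_k}{(\alpha)_k},\qquad \rho_\alpha(x)\rho_{\alpha+1/2}(x)=1+\frac x\alpha.
\]
So Lemma \ref{ladder} applies to $R_j=\rho_{\alpha_j}$ whenever $\alpha_{j+1}=\alpha_j\pm\frac12$ for all $j$. Let an arrow marked $\alpha$ denote multiplication of the coefficients by $\rho_\alpha(k)$. Using $k+1=(2)_k/(1)_k$ and $2k+1=(\frac32)_k/(\frac12)_k$, we find
\[
I\xrightarrow{\,1\,}h\xrightarrow{1/2}T\xrightarrow{\,1\,}C\Big[\frac{(3/2)_k}{(2)_k}\Big]\xrightarrow{3/2}\frac\Psi{16}\xrightarrow{\,1\,}\frac F{16}\xrightarrow{3/2}\frac{L_3}8\xrightarrow{\,2\,}\frac{L_4}8\xrightarrow{5/2}\cdots.
\]
This family is totally positive, and it remains so when its fourth member is deleted.

\ppart{(iii) For the first scale:} In the same way, the family
\begin{equation}\label{walk}
h\xrightarrow{3/2}\frac J8\xrightarrow{\,1\,}\frac{K_0}8\xrightarrow{1/2}\frac\Psi{16}\xrightarrow{\,1\,}\frac F{16}\xrightarrow{3/2}\frac{L_3}8\xrightarrow{\,2\,}\frac{L_4}8\xrightarrow{5/2}\cdots
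\end{equation}
is totally positive. Now take finitely many indices in $(0,\frac32)$, followed by an initial segment of $\frac32,2,\frac52,\dots$. By Lemma \ref{fek} we need only examine minors with consecutive columns. Those with all indices at most $\frac32$ are positive by (i). Those with all indices at least $\frac32$ are positive by (\ref{walk}).

Every other such minor ends with the columns $m_{(3+l)/2}$, $l=0,\dots,d$. Both $m_{(3+l)/2}$ and $b_{(3+l)/2}$ have the following form: a polynomial of degree $\lfloor l/2\rfloor$ with positive leading coefficient, times $b_{3/2}$ for even $l$ and times $b_2$ for odd $l$. For the former this follows from (\ref{walk}), and for the latter from $b_{a+1}(k)=(1+k/a)b_a(k)$. The two sets of columns thus differ by a triangular matrix with positive diagonal. So the minor is a positive multiple of a minor of the family $E_a$, which is positive by (i).
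\end{proof}

Let $A=\{s_0<\dots<s_r\}$ be a set of indices in a regular family. Let $d_A(k)$ be the determinant (\ref{tp}) with rows $0,1,\dots,r-1,k$, in this order. The \textit{normalized difference of order $r$} is
\begin{equation}\label{NA}
N_A=C[g_A],\qquad g_A(k)=d_A(k)/d_A(r).
\end{equation}
It is the unique linear combination of $C[m_{s_0}],\dots,C[m_{s_r}]$ whose expansion begins with $\frac14\Delta_r$. Thus it is a generalized divided difference in the sense of Popoviciu and M\"uhlbach \cite{muh}. We have $N_{\{s\}}=C[m_s]$. For $s<t$ we write
\begin{equation}\label{first}
N_{s,t}=N_{\{s,t\}}=\frac{C[m_t]-C[m_s]}{m_t(1)-m_s(1)},\qquad \sigma_{s,t}=g_{\{s,t\}}(2)=\frac{m_t(2)-m_s(2)}{m_t(1)-m_s(1)}.
\end{equation}

\begin{theorem}\label{conv}
In a regular family, let $A=\{s_0<\dots<s_r\}$ with $r\ge1$. Then $g_A(k)=0$ for $k<r$, $g_A(r)=1$, and $g_A(k)>0$ for $k>r$. The coefficient of $m_{s_j}$ in $g_A$ has the sign $(-1)^{r-j}$. The measure $N_A$ is convex on $\Gamma_n\times\Gamma_n$ and positive for $P\ne Q$.
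\end{theorem}

\begin{proof}
The statements on $g_A$ follow from regularity and from expansion of $d_A(k)$ along its last row. Each $\Delta_k$ is positive for $P\ne Q$. It is also convex, because $y\,(x/y)^{2k+2}$ is convex in $(x,y)$ for $y>0$.
\end{proof}

\begin{remark}
The coefficients of $N_{A\setminus\{s_0\}}-N_{A\setminus\{s_r\}}$ vanish for $k<r$, and $m_{s_r}$ enters with a positive sign. So this difference is a positive multiple of $N_A$. Passing from one order to the next is therefore Taneja's step of subtracting the two sides of a sharp inequality.
\end{remark}

\section{Sequences of Inequalities}

Given $z\in(0,1)$, take $p_1=(1+\sqrt z)/2$ and $q_1=(1-\sqrt z)/2$, and spread the remaining masses equally over the other points. Then all $z_i$ equal $z$, and $C[m]=\frac12z\Phi_m(z)$. Together with (\ref{Cm}), this shows that for every $n\ge2$
\begin{equation}\label{red}
C[m]\ge0\text{ on }\Gamma_n\times\Gamma_n\iff\Phi_m\ge0\text{ on }(0,1).
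\end{equation}
We say that $C[m]\le C[m']$ holds \textit{termwise} if $m(k)\le m'(k)$ for all $k$. The gap is then itself a convex divergence. For $0<\varepsilon\le1$ we put
\[
P_\varepsilon=\tfrac{1+\varepsilon}2P+\tfrac{1-\varepsilon}2Q,\qquad Q_\varepsilon=\tfrac{1-\varepsilon}2P+\tfrac{1+\varepsilon}2Q.
\]

\begin{theorem}\label{main}
Fix $n\ge2$ and a regular family, for instance any one of the five in Theorem \ref{reg}. Let $r\ge1$, let $A=\{s_0<\dots<s_r\}$ and $B=\{t_0<\dots<t_r\}$ be distinct sets of indices, and put $e=g_B-g_A$.

\smallskip
(i) If $s_j\le t_j$ for all $j$, then
\begin{equation}\label{mainineq}
\gamma\,N_B\le N_A\le N_B,\qquad\text{where}\quad\gamma=\lim_{z\uparrow1}\frac{\Phi_{g_A}(z)}{\Phi_{g_B}(z)}\in[0,1).
\end{equation}
Both constants are best possible, and the second inequality holds termwise. For $P\ne Q$, the ratio $N_A(P_\varepsilon\|Q_\varepsilon)/N_B(P_\varepsilon\|Q_\varepsilon)$ is strictly decreasing in $\varepsilon$.

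\smallskip
(ii) Suppose that $|A\cup B|\le r+3$, which is always so when $r=1$. Then $\sum_ke(k)$ exists in $[-\infty,\infty]$, and $N_A\le N_B$ holds on $\Gamma_n\times\Gamma_n$ if and only if
\begin{equation}\label{ends}
e(r+1)\ge0\qquad\text{and}\qquad\sum_ke(k)\ge0.
\end{equation}

(iii) Let the family be the first or the second scale, and let $s<t$, $s'<t'$. If $t\le t'$, then
\[
N_{s,t}\le N_{s',t'}\text{ on }\Gamma_n\times\Gamma_n\iff\sigma_{s,t}\le\sigma_{s',t'}.
\]
In that case the inequality holds termwise and its constant is best possible. If $t>t'$ and $t\ge2$, then $N_{s,t}\le\beta N_{s',t'}$ fails for every constant $\beta$.
\end{theorem}

\begin{proof}
We take the three parts in turn.

\ppart{(i) For ordered sets:} We first show that
\begin{equation}\label{mono}
g_B(k)/g_A(k)\text{ is strictly increasing for }k\ge r.
\end{equation}
Replace $s_j$ by $t_j$ one index at a time, starting with $j=r$. This reduces (\ref{mono}) to the case
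\[
H=\{a_0<\dots<a_{r+1}\},\qquad A=H\setminus\{a_{i+1}\},\qquad B=H\setminus\{a_i\}.
\]
Fix $k\ge r$. By regularity, the linear combinations of the $m_a$, $a\in H$, that vanish at $0,\dots,r-1,k$ form a one-dimensional space. This space contains
\[
u=g_B-\frac{g_B(k)}{g_A(k)}\,g_A.
\]
It also contains the sequence $D$, where $D(l)$ is the determinant with columns $H$ and rows $0,\dots,r-1,k,l$. The coefficient of $m_{a_{i+1}}$ has the sign $(-1)^{r-i}$ in $u$, by Theorem \ref{conv}. It has the same sign in $D$, by expansion along the last row. So $u$ is a positive multiple of $D$. Since $D(l)>0$ for $l>k$, (\ref{mono}) follows.

As $g_A(r)=g_B(r)=1$, we get $N_A\le N_B$ termwise. Next, $\Delta_k(P_\varepsilon\|Q_\varepsilon)=\varepsilon^{2k+2}\Delta_k(P\|Q)$. Write $N(\varepsilon)$ for $N(P_\varepsilon\|Q_\varepsilon)$. For $\varepsilon<\eta$ and $P\ne Q$, (\ref{mono}) gives
\begin{multline*}
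N_A(\varepsilon)N_B(\eta)-N_A(\eta)N_B(\varepsilon)\\
=\frac1{16}\sum_{r\le k<l}\big[g_A(k)g_B(l)-g_A(l)g_B(k)\big]\Delta_k\Delta_l\,(\varepsilon\eta)^{2k+2}\big(\eta^{2l-2k}-\varepsilon^{2l-2k}\big)>0.
\end{multline*}
So the ratio is strictly decreasing. Applying this to pairs with all $z_i$ equal, we see that $\Phi_{g_A}/\Phi_{g_B}$ decreases from $1$ to $\gamma$ on $(0,1)$. By (\ref{red}) this proves (\ref{mainineq}) and the optimality of both constants.

\ppart{(ii) For the criterion (\ref{ends}):} Let $H=A\cup B$. The sequence $e$ is a linear combination of the $m_a$, $a\in H$, and vanishes at $0,\dots,r$. By regularity, such combinations form a space of dimension $|H|-r-1$.

If $|H|=r+2$, this space is spanned by $U=g_H$. If $|H|=r+3$, it contains $U=g_{H\setminus\{\max H\}}$ and $V=g_{H\setminus\{\min H\}}$. By (\ref{mono}) at order $r+1$, the ratio $V/U$ is strictly increasing, so $U$ and $V$ span the space. In both cases
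\begin{equation}\label{onesign}
U(k)>0\quad\text{and}\quad e(k)/U(k)\text{ is monotone},\qquad k\ge r+1.
\end{equation}
Thus $e$ is eventually of one sign. Hence $\sum e(k)$ exists and equals $\lim_{z\uparrow1}\Phi_e(z)$.

If $\Phi_e\ge0$ on $(0,1)$, we obtain (\ref{ends}) by letting $z\to0$ and $z\to1$. Conversely, assume (\ref{ends}). If $e$ has no negative term, then $\Phi_e\ge0$. Otherwise (\ref{onesign}) and $e(r+1)\ge0$ give an index $k_0$ with $e(k)\ge0$ for $k\le k_0$ and $e(k)<0$ for $k>k_0$. Then $\Phi_e(z)\ge z^{k_0}\sum e(k)\ge0$ on $(0,1)$. Now apply (\ref{red}).

\ppart{(iii) For the two scales:} Take $A=\{s,t\}$ and $B=\{s',t'\}$, which we may assume distinct. Then $e(2)=\sigma_{s',t'}-\sigma_{s,t}$, so necessity follows from (ii). Suppose that $e(2)\ge0$. If $t=t'$, then $|H|=3$ and $e=e(2)g_H\ge0$. If $t<t'$, then $e(k)>0$ for large $k$ by (\ref{growth}), and (\ref{onesign}) gives $e(k)\ge0$ for all $k$. The constant is best because $\Phi_{g_A}(z)/\Phi_{g_B}(z)\to1$ as $z\to0$.

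Finally, let $t>t'$ and $t\ge2$. By (\ref{growth}), $\beta g_B(k)-g_A(k)\sim-ck^{t-3}$ with $c>0$. Hence $\Phi_{\beta g_B-g_A}(z)\to-\infty$ as $z\to1$, and (\ref{red}) applies.
\end{proof}

\subsection{Unified Inequalities}

\begin{corollary}
Every inequality of (\ref{chain}) holds termwise, with the best possible constant.
\end{corollary}

\begin{proof}
For two measures $Y$, $Z$ in (\ref{basic}), with $Y$ the larger, let $[YZ]$ be $D_{YZ}$ divided by the difference of their coefficients $m(1)$, as in (\ref{first}). The coefficients are
\[
\begin{array}{c|cccccccc}
&\Delta/4&I&h&J/8&T&K_0/8&\Psi/16&F/16\\ \hline
12\,m(1)&0&2&3&4&6&6&12&18\\
120\,m(2)&0&8&15&24&40&45&120&225
\end{array}
\]
So each term of (\ref{chain}) equals $\frac16[YZ]$. All these terms begin with $\frac1{24}\Delta_1$, so no constant can be improved. For the terms without $T$, the values of $10\sigma$ are
\[
\begin{array}{cccccccc}
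[hI]&[K_0\Delta]&[Jh]&[K_0I]&[K_0h]&[K_0J]&[\Psi\Delta]&[\Psi I]\\
7&15/2&9&37/4&10&21/2&10&56/5\\[5pt]
{}[\Psi J]&[\Psi K_0]&[F\Delta]&[FI]&[Fh]&[FJ]&[FK_0]&[F\Psi]\\
12&25/2&25/2&217/16&14&201/14&15&35/2
\end{array}
\]
Along each link between these terms, neither $\sigma$ nor the larger index decreases. Theorem \ref{main}(iii) for the first scale proves all such links.

For $[\Psi T]$ and $[FT]$ the values of $10\sigma$ are $40/3$ and $185/12$. The second scale therefore gives $[\Psi T]\le[FI]$ and $[FT]\le[F\Psi]$. Since $T=\frac14J-I$, Theorem \ref{main}(i) gives $[T\Delta]\le[TI]=[JI]\le[Jh]$. It also gives $[JI]\le[K_0J]$, which says that $T\le\frac18K_0$ termwise. These two measures have the same $m(1)$. Hence $[T\Delta]\le[K_0\Delta]$, $[\Psi K_0]\le[\Psi T]$ and $[FK_0]\le[FT]$, which supply the remaining links.
\end{proof}

\begin{remark}
Up to positive factors, the differences of orders six and seven on the indices $0,1,\frac32,2,\dots$ of the first scale are the gaps in
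\begin{align*}
420X_1+2625X_2+175X_3&\le20X_0+1984X_{3/2}+1200X_{5/2}+16X_{7/2},\\
120X_0+23552X_{3/2}+21760X_{5/2}+768X_{7/2}&\le3360X_1+38325X_2+4445X_3+70X_4.
\end{align*}
These gaps are convex and vanish to orders $14$ and $16$ at $P=Q$. By Theorems \ref{conv} and \ref{main} the list continues indefinitely. For $r\ge2$, we do not decide the comparison of sets that are not ordered as in (i) and have more than $r+3$ elements in their union.
\end{remark}

\section{Inequalities among New Divergence Measures}

Multiplication of the coefficients by $k+1$ takes $I$ to $\frac18J$ and $h$ to $\frac18K_0$. Multiplication by $2k+1$ takes $\frac18J$ to $\frac1{16}\Psi$ and $\frac18K_0$ to $\frac1{16}F$. These are differential operations, since
\[
C[(k+1)m]=\frac12\,\frac d{d\varepsilon}C[m](P_\varepsilon\|Q_\varepsilon)\Big|_{\varepsilon=1}.
\]
The idea of generating divergences by such operations along a mixture path appears in Nishiyama and Sason \cite{ns}. We now ask which measures can take the place of $h$.

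Let $w$ be a positive sequence as in (\ref{Cm}) with $w(0)=1$, and define
\begin{equation}\label{wseq}
w_1=m_I,\quad w_2=w,\quad w_3=(k+1)w_1,\quad w_4=(k+1)w_2,\quad w_{j+2}=(2k+1)w_j\quad(j\ge3).
\end{equation}
The first, third and fifth measures are always $I$, $\frac18J$ and $\frac1{16}\Psi$. For $w=m_h$, the second, fourth and sixth are $h$, $\frac18K_0$ and $\frac1{16}F$. Put $d_{j,r}=\det[w_{j+l}(k)]_{k,l=0}^r$. Formula (\ref{NA}) defines $N_{\{j,\dots,j+r\}}$ whenever $d_{j,r}\ne0$.

\begin{theorem}\label{char}
For the family (\ref{wseq}) the following are equivalent:

(a) there is $f\in\cB$ with $w(k)=f(k+1)\,m_I(k)$ for all $k\ge0$;

(b) the family is totally positive, so that Theorems \ref{conv} and \ref{main}(i),(ii) apply to it, also with $\frac14\Delta$ placed in front;

(c) for all $j\ge1$ and $r\ge0$, we have $d_{j,r}\ne0$ and $N_{\{j,\dots,j+r\}}\le N_{\{j+1,\dots,j+r+1\}}$ on $\Gamma_2\times\Gamma_2$.
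\end{theorem}

\begin{proof}
We prove the implications in a cycle. The last one uses the classical description of the boundary of a moment space by counting zeros \cite{kn}.

\ppart{(i) For (a)$\Rightarrow$(b):} We have $f(1)=1$. The ratios $w_{j+1}/w_j$ are the values at $x=k$ of
\[
R_j(x)=f(x+1)\quad(j\text{ odd}),\qquad R_2(x)=\frac{x+1}{f(x+1)},\qquad R_j(x)=\frac{2x+1}{f(x+1)}\quad(j\ge4\text{ even}).
\]
All of these lie in $\cB$; the last is $2y/f(y+\frac12)$ at $y=x+\frac12$. Each product $R_jR_{j+1}$ equals $x+1$ or $2x+1$, so Lemma \ref{ladder} applies.

\ppart{(ii) For (b)$\Rightarrow$(c):} For $r\ge1$ use Theorem \ref{main}(i). For $r=0$ use the minors of size two with rows $0$ and $k$.

\ppart{(iii) For (c)$\Rightarrow$(a):} \textit{Step 1: all $d_{j,r}$ are positive.} We use induction on $r$, with $d_{j,-1}=d_{j,0}=1$. Let $H=\{j,\dots,j+r+1\}$ and $e=g_{H\setminus\{j\}}-g_{H\setminus\{j+r+1\}}$. Both $e$ and $d_H$ vanish at $0,\dots,r$, so they are proportional, because $d_{j,r}\ne0$. The coefficient of $w_{j+r+1}$ is $d_{j+1,r-1}/d_{j+1,r}>0$ in $e$, and $d_{j,r}>0$ in $d_H$. Thus $e(r+1)$ is a positive multiple of $d_{j,r+1}\ne0$. By (c) and (\ref{red}) we have $e(r+1)\ge0$. Hence $d_{j,r+1}>0$.

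Put $y_k=k+1$. For a vector $\xi=(\xi_1,\dots,\xi_r)$, with $\xi_0=1$, form the columns $\varphi_{2l}=(y_k^l)_{k=0}^r$ and $\varphi_{2l+1}=(y_k^l\xi_k)_{k=0}^r$. Let
\[
\delta_r(\xi)=\det(\varphi_0,\dots,\varphi_r),\qquad\delta'_r(\xi)=\det(\varphi_1,\dots,\varphi_{r+1}).
\]
Both are affine functions of $\xi_r$. At $\xi_k=\xi_k^*:=w(k)/m_I(k)$, column operations show that they are positive multiples of $d_{1,r}$ and $d_{2,r}$, so they are positive. They are also positive at $\xi_k=f(y_k)$ when $f\in\cB$ and $f(1)=1$. This is Lemma \ref{loew} for $f$ and for $y/f(y)$.

\smallskip
\textit{Step 2: the boundary.} Let $M_r\subset\mathbb R^r$ be the compact convex set of vectors $(f(y_1),\dots,f(y_r))$, where $f=\int\omega_t\,d\nu$ and $\nu$ is a probability measure on $[0,\infty]$. Note that $\omega_t(y_0)=1$. We claim that $\delta_r\delta_r'=0$ on the boundary of $M_r$.

At a boundary point, a supporting hyperplane gives numbers $c_0,\dots,c_r$, not all zero, such that
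\[
\sum_{k=0}^rc_k\,\omega_t(y_k)=\frac{(1+t)\,\pi(t)}{\prod_k(y_k+t)}
\]
is nonnegative on $[0,\infty]$ and zero on the support of $\nu$. Here $\pi$ is a nonzero polynomial of degree at most $r$. Its zeros in $(0,\infty)$ are at least double, and a zero of the sum at $\infty$ means that $\deg\pi<r$. So $\nu$ has finitely many atoms $t_1,\dots,t_\ell$ in $(0,\infty)$, and
\[
2\ell+\epsilon_0+\epsilon_\infty\le r,
\]
where $\epsilon_0,\epsilon_\infty\in\{0,1\}$ record the presence of atoms at $0$ and $\infty$.

Now $f(y)\prod_i(y+t_i)$ is a polynomial of degree at most $\ell+\epsilon_\infty$, with no constant term if $\epsilon_0=0$. This is a nontrivial linear relation among $\varphi_{1-\epsilon_0},\dots,\varphi_{2\ell+1+\epsilon_\infty}$. It gives $\delta_r=0$ if $\epsilon_0=1$, and $\delta_r'=0$ if $\epsilon_0=0$.

\smallskip
\textit{Step 3: interpolation.} We construct $f_r\in\cB$ with $f_r(y_k)=\xi_k^*$ for $k\le r$, starting from $f_0(y)=\sqrt y$. Given $f_{r-1}$, consider the segment from the point $(\xi_1^*,\dots,\xi_{r-1}^*,f_{r-1}(y_r))$ of $M_r$ to $\xi^*=(\xi_1^*,\dots,\xi_r^*)$. By Step 1, $\delta_r$ and $\delta'_r$ are positive at both ends, hence along the whole segment. By Step 2 the segment misses the boundary of $M_r$. So $\xi^*$ is an interior point of $M_r$.

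For small $\theta>0$ we can therefore write $\xi_k^*=(1-\theta)\tilde f(y_k)+\theta\sqrt{y_k}$, $k\le r$, where $\tilde f$ is represented by a probability measure. The measure of $f_r=(1-\theta)\tilde f+\theta\sqrt y$ has infinite support, so $f_r\in\cB$.

A subsequence of the probability measures representing the $f_r$ converges weakly on $[0,\infty]$. The limit represents a function $f$ with $f(y_k)=\xi_k^*$ for all $k$. If $f$ were rational, clearing its denominator would give $\delta_r(\xi^*)=0$ for large $r$, contrary to Step 1. Thus $f\in\cB$.
\end{proof}

\begin{remark}
Hellinger discrimination corresponds to $f(y)=2y/\rho_{1/2}(y)$. Every other $f\in\cB$ with $f(1)=1$, such as $y^\lambda$ with $0<\lambda<1$ or $\log_2(1+y)$, also gives a sequence of measures through $I$, $\frac18J$ and $\frac1{16}\Psi$. Its differences satisfy the sharp inequalities (\ref{mainineq}) at every order.
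\end{remark}

\end{document}
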